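# A Conditional Computational Threshold for Byzantine-Resilient Scalar Optimization on Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Su and Vaidya grade a Byzantine-resilient optimization algorithm by a pair $(\beta,\gamma)$: its output must minimize a convex combination of the good agents' costs in which at least $\gamma$ weights are at least $\beta$. Their guarantee has $\beta\gamma\le 1/2$, and they ask whether larger weights are achievable. We show that, under either of two hardness hypotheses, the constant $1/2$ is a computational barrier on directed networks.**

**We consider scalar convex costs on a compact interval, and synchronous networks with $n$ agents and at most $b$ faults that satisfy the reduced-graph condition. Let $\gamma$ be at most the size of the smallest source component, and let $q<\gamma$ be at most Su and Vaidya's in-degree parameter. Then $\beta=1/(\gamma+1)$ is achievable in time $n^{O(b)}$, and $\beta=1/(2\gamma-q)$ is achievable in polynomial time. Our main result is that, for every fixed limiting ratio $q/\gamma<1$, the second value cannot be improved by a constant factor in polynomial time. For deterministic algorithms this assumes that 3SAT with $m$ clauses cannot be decided in time $2^{m^{3/4+o(1)}}$. For randomized algorithms it assumes the planted clique hypothesis. The lower bound holds even if the costs are quadratic and the agents know the whole network and may relay arbitrary messages.**

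## I. Introduction

When some agents of a network are Byzantine, the good agents cannot minimize the average of their local costs. Su and Vaidya [1] therefore ask them to minimize a convex combination of these costs with at least $\gamma$ weights of size at least $\beta$. Their algorithm attains a value $\widetilde\gamma$ determined by the in-degrees, with $\beta\le 1/(2\widetilde\gamma)$. They leave open whether $\beta$ can be larger, and how $(\beta,\gamma)$ trades off against the structure of the network.

The missing factor of two matters. If $\beta\gamma\le 1/2$, half of the total weight may go to a single agent, which can then cancel any majority. If $\beta\gamma$ is a constant above $1/2$, a large enough majority must prevail. We show that the cost of enforcing this depends on where the majority is. Agents in one's own neighborhood can be counted by trimming. Counting agents behind possibly faulty relays can require solving a hard set-union problem.

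Let $\gamma^*\ge\widetilde\gamma$ be the size of the smallest source component of a reduced graph, and let $q\le\widetilde\gamma$ and $q<\gamma\le\gamma^*$. We work with scalar costs on a compact interval, under the graph condition of [1]. The contributions are as follows.

- We prove a conditional lower bound (Theorem 3, the main result). For each fixed limiting ratio $q/\gamma<1$ and each small $\epsilon>0$, a deterministic polynomial-time algorithm with $\beta=(1+\epsilon)/(2\gamma-q)$ would decide 3SAT in time $2^{m^{3/4+o(1)}}$. A randomized one would detect planted cliques. When $q/\gamma$ is small, this rules out $\beta\gamma\ge 1/2+c$ for every constant $c>0$.
- We match the lower bound (Theorem 2(a)). An algorithm whose messages contain two numbers achieves $\beta=1/(2\gamma-q)$ to accuracy $\eta$ in $O(n\log(1/\eta))$ rounds.
- We show that the obstruction is computational. With $n^{O(b)}$ work, $\beta=1/(\gamma+1)$ is achievable (Theorem 2(b)). No deterministic algorithm does better if any one agent may fail (Theorem 1).

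## II. Related Work

**Weights in resilient optimization:** The $(\beta,\gamma)$ formulation originates in [2], which obtains $\beta=1/n$ as well as $\beta=1/(2\gamma)$ on complete graphs. For directed networks, [3, Theorem 2] reaches the size of the source components, but with $\beta$ exponentially small in the number of reduced graphs. The guarantee of [1] has $\beta\le1/(2\widetilde\gamma)$ and $\gamma=\widetilde\gamma$. Sundaram and Gharesifard [4] relate performance under a different fault model to maximum local sets, which are NP-hard to find. Testing the robustness of a graph is also intractable [5]. These two results concern the evaluation of a network. Ours concerns producing a valid output on a network that is promised to be adequate, and we know of no earlier lower bound of this kind for $(\beta,\gamma)$-admissibility.

**Byzantine consensus:** Our algorithms are built from known tools. The flooding step combines the propagation argument of Vaidya, Tseng and Liang [6] with the amortized midpoint rule of Charron-Bost, Függer and Nowak [7]. Routing around every candidate fault set follows Tseng and Vaidya [8]. The requirement that a large majority prevail resembles differential consensus [9], and the simulation of absent agents is the classical argument of [10].

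**Hardness of dense subgraphs:** We reduce from a gap version of minimum $k$-union [11]. Its worst-case hardness comes from Manurangsi [12]. We do not assume the Exponential Time Hypothesis, which the current version of [12] reports to be refuted. Our assumption follows from the weaker Almost-ETH proposed there. The passage from planted clique to dense subgraphs by counting small cliques is in the spirit of Alon et al. [13]. To handle the promise on the network we use Selman's argument that a selector for SAT decides SAT [14].

## III. Problem Formulation

### A. Network Model

The agents are the $n$ vertices of a directed graph $G=(\mathcal V,\mathcal E)$ without self-loops. They communicate along its edges in synchronous rounds. Agent $i$ has $d_i$ in-neighbors.

### B. Fault Model

An unknown set $\mathcal A$ of $\phi\le b$ agents is faulty, where $b\ge1$ and $n\ge3b+1$. The good agents form $H=\mathcal V\setminus\mathcal A$, and agent $i$ has $\phi_i$ faulty in-neighbors. As in [1], the adversary sees all messages and controls the faulty agents arbitrarily. A missing or malformed value is read as $0$.

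**Definition 1.** A nonempty set $S\subseteq H$ is *closed* if each of its members has at most $b$ in-neighbors in $H\setminus S$.

**Assumption 1.** For every $\mathcal A$ with $|\mathcal A|\le b$, any two closed sets intersect.

This is Assumption 1 of [1] in another form. A reduced graph is obtained by deleting $\mathcal A$ and at most $b$ further incoming edges at each good agent. The closed sets are exactly the nonempty sets that no edge enters in some reduced graph, and two disjoint closed sets can be cut off simultaneously. Thus the assumption says that every reduced graph has a nonempty source component, that is, a set of agents that reach all others. A smallest closed set is a smallest source component. The assumption implies $d_i\ge 2b+1$ for all $i$ [1].

Define
$$\widetilde\gamma(\mathcal A)=\min_{i\in H}(d_i+1-\phi_i-b),\qquad \gamma^*(\mathcal A)=\min\{|S|: S\text{ closed}\}.$$
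Definition 1 gives $\widetilde\gamma\le\gamma^*$. On a complete graph both equal $n-\phi-b$.

### C. Resilient Optimization with Prescribed Weights

Let $\mathcal X=[-1,1]$. Agent $i$ has an *admissible* cost $f_i:\mathcal X\to\mathbb R$: it is convex, and its derivative is bounded by $L$ and is $L$-Lipschitz. A probability vector $\alpha$ on $H$ is *$(\beta,\gamma)$-admissible* if at least $\gamma$ of its entries are at least $\beta$. Let $X(\beta,\gamma)$ be the set of points that minimize $\sum_{j\in H}\alpha_jf_j$ over $\mathcal X$ for some such $\alpha$.

An *instance* is a tuple $(G,b,\gamma,q)$ that satisfies Assumption 1, where $0\le q<\gamma$ are integers. A fault set is *covered* if $q\le\widetilde\gamma(\mathcal A)$ and $\gamma\le\gamma^*(\mathcal A)$.

**Definition 2.** An algorithm *achieves* $\beta$ on an instance if, for every accuracy $\eta>0$ and every execution with a covered fault set, the outputs of the good agents are within $\eta$ of $X(\beta,\gamma)$ and within $\eta$ of each other. A randomized algorithm must do this with probability at least $2/3$ against each adversary.

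An algorithm is a single program. Each agent runs it on the instance, $\eta$ and its own identity, with an oracle for its own derivative. It is *efficient* if each agent halts within $\mathrm{poly}(n,1/\eta)$ rounds and Turing machine steps. By adding a clock, we may assume that this bound holds in all executions. Statements about running time refer to costs whose derivatives at rational points are rationals of polynomially bounded length. With unit-cost real arithmetic, our algorithms handle all admissible costs.

We first record the limit that applies regardless of running time.

**Theorem 1.** *Suppose that, for some $1\le\phi\le b$, all fault sets of size $\phi$ are covered. Then no deterministic algorithm achieves any $\beta>1/(\gamma+1)$ for all admissible costs.*

*Proof.* Put $a_i=i/(n+1)$ and $\eta=1/(10(n+1))$. Let $f_i'$ equal $-\kappa\gamma$ to the left of $a_i-\eta$, equal $\kappa$ to the right of $a_i+\eta$, and be linear in between. For small $\kappa>0$ these costs are admissible.

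Let all agents follow the algorithm. This execution is consistent with every fault set of size $\phi$, so all outputs are within $\eta$ of the output $x_1$ of agent 1. Let $a_i$ be nearest to $x_1$, and take a fault set of size $\phi$ containing $i$. For this fault set, some $y\in X(\beta,\gamma)$ has $|y-x_1|\le2\eta$. Every other $a_j$ is at least $5\eta$ from $x_1$, so every good derivative at $y$ is $-\kappa\gamma$ or $\kappa$.

All derivatives are negative at $-1$ and positive at $1$. Hence $y$ is interior and the weighted derivative vanishes there. The agents with negative derivative therefore have total weight $1/(\gamma+1)<\beta$. The others have total weight $\gamma/(\gamma+1)<\gamma\beta$. Fewer than $\gamma$ weights are at least $\beta$, a contradiction. ∎

## IV. Preliminaries

### A. Valid Objectives

Let $\gamma\le|H|$ and $0<\beta\le1/(\gamma+1)$. For $g\in\mathbb R^H$ with sorted entries $g_{(1)}\ge g_{(2)}\ge\cdots$, put
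$$\overline\psi(g)=(1-\beta\gamma)\,g_{(1)}+\beta\sum_{\ell=1}^{\gamma}g_{(\ell)},\qquad \underline\psi(g)=-\overline\psi(-g).$$
These are the maximum and minimum of $\alpha^\top g$ over $(\beta,\gamma)$-admissible $\alpha$. Both are continuous and nondecreasing in every entry. Write $f'(x)=(f_j'(x))_{j\in H}$.

**Lemma 1.** *The set $X(\beta,\gamma)$ is a nonempty interval $[x_L,x_R]$. If $x>x_R$ then $\underline\psi(f'(x))>0$, and if $x<x_L$ then $\overline\psi(f'(x))<0$.*

*Proof.* The admissible vectors form the union, over $\gamma$-subsets $S\subseteq H$, of the convex sets $\{\alpha:\alpha_j\ge\beta\text{ for all }j\in S\}$. If $|S\cup S'|=\gamma+1$, the sets for $S$ and $S'$ meet, because $\beta(\gamma+1)\le1$. So the union is connected, and $\alpha^\top g$ takes every value in $[\underline\psi(g),\overline\psi(g)]$.

By first-order optimality, $x\in X(\beta,\gamma)$ if and only if both of the following hold:

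1. $x=1$ or $\overline\psi(f'(x))\ge0$;
2. $x=-1$ or $\underline\psi(f'(x))\le0$.

These conditions define intervals $[x_L,1]$ and $[-1,x_R]$. They intersect because every objective has a minimizer. ∎

### B. Flooding

In the procedure $\mathsf{Flood}$, agent $i$ has an input $v_i$ and sets $\underline v_i=\overline v_i=v_i$. In each of $n$ rounds it sends $(\underline v_i,\overline v_i)$ to its out-neighbors. It lowers $\underline v_i$ to the $(b+1)$st smallest first component received, if that is smaller. It raises $\overline v_i$ to the $(b+1)$st largest second component received, if that is larger.

**Lemma 2.** *Under Assumption 1, the outputs of each good agent $i$ have the following properties.*

1. *Both lie in $[\min_Hv,\max_Hv]$.*
2. *At least $\gamma^*$ good inputs are at most $\overline v_i$, and at least $\gamma^*$ are at least $\underline v_i$.*
3. *The midpoints $(\underline v_i+\overline v_i)/2$ of any two good agents differ by at most $(\max_Hv-\min_Hv)/2$.*

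*Proof.* Any $b+1$ received values include one from a good agent. Part 1 follows by induction.

Let $\theta$ be the final value of $\overline v_i$, and let $S_0=\{j\in H:v_j\le\theta\}$. Let $S_t$ consist of the members of $S_{t-1}$ that have at most $b$ in-neighbors in $H\setminus S_{t-1}$. By induction, every $j\in H\setminus S_t$ has $\overline v_j>\theta$ after round $t$. Hence $i\in S_n$. The decreasing chain $S_0,\dots,S_n$ of nonempty sets must have stabilized, so $S_n$ is closed.

Thus there is a closed set on which $v\le\overline v_i$. Symmetrically, there is one on which $v\ge\underline v_i$. This proves part 2.

Closed sets intersect, so $\underline v_i\le\overline v_j$ for all good $i,j$. Therefore
$$(\underline v_i+\overline v_i)-(\underline v_j+\overline v_j)\le\overline v_i-\underline v_j,$$
and part 3 follows from part 1. ∎

### C. Dense Subgraphs

We use the following unconditional reduction.

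**Fact 1** (Manurangsi [12, Theorems 6 and 7]). *For each $\theta>0$ there is a deterministic algorithm that maps a 3CNF formula with $m$ clauses, in time $2^{m^{3/4}\mathrm{polylog}\,m}$, to a graph and an integer $k\ge2$ with these properties. If the formula is satisfiable, the graph has a $k$-clique. Otherwise every $k$ vertices span at most $\theta\binom k2$ edges.*

To obtain this form, apply Dinur's PCP (Theorem 6 there) to get a formula on $v\le m\,\mathrm{polylog}\,m$ variables. Then apply Theorem 7 there with $\ell=\lceil cv^{3/4}\rceil$, for a large constant $c$ depending on $\theta$. The graph has at most $(2v)^\ell$ vertices. Formulas of bounded size are decided directly.

The *planted clique hypothesis* states that no randomized polynomial-time test distinguishes, with advantage bounded away from zero, the random graph $\mathcal G(\nu,1/2)$ from the same graph with a clique planted on $\lceil\nu^{1/3}\rceil$ random vertices.

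## V. The Algorithms and the Threshold

Algorithm 1 combines two kinds of information about the gradients. Trimming certifies $q$ individual values from the neighborhood. Flooding supplies two extremes, which stand in for the remaining $\gamma-q$ agents.

> **Algorithm 1** (at good agent $i$). Set $x_i=0$. For $t=0,1,\dots$, with $s_t=\frac12(\frac34)^t$:
>
> 1. Compute $g_i=f_i'(x_i)$ and $(\underline g_i,\overline g_i)=\mathsf{Flood}(g_i)$.
> 2. Take $g_i$ and the $d_i$ first components received in the first round of this call. Discard the $\lfloor(d_i+1-q)/2\rfloor$ smallest and the $\lceil(d_i+1-q)/2\rceil$ largest. Let $\Sigma_i$ be the sum of the remaining $q$ values, and set
> $$y_i=\frac{\Sigma_i+(\gamma-q)(\underline g_i+\overline g_i)}{2\gamma-q}.$$
> 3. Replace $x_i$ by the projection of $x_i-s_t\,\mathrm{sign}(y_i)$ onto $\mathcal X$.
> 4. Three times, replace $x_i$ by the midpoint of $\mathsf{Flood}(x_i)$.

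The second algorithm uses the topology. For $D\subseteq\mathcal V\setminus\{i\}$ with $|D|\le2b$, let $S_i(D)$ be the set of agents that can reach $i$ in $G-D$, including $i$. For each $j\in S_i(D)$, fix a path from $j$ to $i$ in $G-D$.

> **Algorithm 2.** Run Algorithm 1 with steps 1 and 2 replaced as follows. For all $i$ and $D$, each $j\in S_i(D)$ sends $g_j=f_j'(x_j)$ to $i$ along the fixed path. Let $\mu_i(D)$ be the average of the values that $i$ receives for $D$. Set
> $$y_i=\min_F\max_{F'}\mu_i(F\cup F'),$$
> where $F$ and $F'$ range over subsets of $\mathcal V\setminus\{i\}$ of size at most $b$.

**Theorem 2.** *On every instance, both algorithms reach accuracy $\eta$ in $O(n\log(1/\eta))$ rounds, with the following guarantees.*

*(a) Algorithm 1 is efficient and achieves $\beta=1/(2\gamma-q)$.*

*(b) Algorithm 2 achieves $\beta=1/(\gamma+1)$ in time $n^{O(b)}\,\mathrm{polylog}(1/\eta)$.*

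With $q=0$, Algorithm 1 does not depend on $\gamma$ and gives $(1/(2\gamma^*),\gamma^*)$. With $\gamma=\widetilde\gamma$ and $q=\gamma-1$, it gives $(1/(\widetilde\gamma+1),\widetilde\gamma)$.

For the lower bound, fix rationals $\rho\in[0,1)$ and $0<\epsilon\le(1-\rho)/3$. Let $\mathcal I(\rho,\epsilon)$ be the class of instances with
$$|q/\gamma-\rho|\le\epsilon,\qquad \gamma\ge n/3,\qquad \gamma\ge2/\epsilon .$$
On this class $(1+\epsilon)/(2\gamma-q)\le1/(\gamma+1)$, because $(1+\epsilon)(1+1/\gamma)\le1+2\epsilon\le2-q/\gamma$. So Algorithm 2 achieves the weight in the next theorem. Put
$$f^+(x)=\tfrac12(x-1)^2,\qquad f^-(x)=\tfrac12(x+1)^2 .$$

**Theorem 3** (main result). *Let $\beta=(1+\epsilon)/(2\gamma-q)$. Consider algorithms that need to work only for accuracy $\eta=\epsilon/4$ and costs in $\{f^+,f^-\}$.*

*(a) If an efficient deterministic algorithm achieves $\beta$ on all of $\mathcal I(\rho,\epsilon)$, then 3SAT with $m$ clauses can be decided in deterministic time $2^{m^{3/4}\mathrm{polylog}\,m}$.*

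*(b) If an efficient randomized algorithm achieves $\beta$ on those instances of $\mathcal I(\rho,\epsilon)$ in which every fault set of size at most $b$ is covered, then the planted clique hypothesis is false.*

Part (b) shows that the difficulty remains when the network is guaranteed in advance to support $(\gamma,q)$, wherever the faults fall.

## VI. Main Analysis

Section VI-A proves Theorem 2. Sections VI-B and VI-C turn any algorithm as in Theorem 3 into a procedure that compares two set systems. Section VI-D derives the two consequences.

### A. Achievability

Fix an execution with a covered fault set. Let $g=(g_j)_{j\in H}$ be the good gradients in some iteration.

**Lemma 3.** *In each algorithm, with $\beta$ as in Theorem 2, every good agent has $\underline\psi(g)\le y_i\le\overline\psi(g)$.*

*Proof.* Consider Algorithm 1. Since $d_i+1-q\ge\phi_i+b\ge2\phi_i$, step 2 discards at least $\phi_i$ values at each end. The $\ell$th largest remaining value is therefore at most $g_{(\ell)}$, so $\Sigma_i\le\sum_{\ell\le q}g_{(\ell)}$. Lemma 2 gives $\overline g_i\le g_{(1)}$ and $\underline g_i\le g_{(\gamma)}$. As $1-\beta\gamma=\beta(\gamma-q)$,
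$$\overline\psi(g)=\beta\Big[(\gamma-q)g_{(1)}+\sum_{\ell\le q}g_{(\ell)}+\sum_{q<\ell\le\gamma}g_{(\ell)}\Big]\ge y_i .$$
The lower bound is symmetric.

Consider Algorithm 2, and let $D=\mathcal A\cup F$ with $|F|\le b$ and $i\notin F$. Every good in-neighbor of a member of $S_i(D)$ lies in $S_i(D)$ or in $F$. So $S_i(D)$ is closed and has at least $\gamma$ members. The paths for $D$ avoid $\mathcal A$, so $\mu_i(D)$ is a true average of at least $\gamma$ good gradients. Such an average lies between the averages of the $\gamma$ smallest and the $\gamma$ largest entries of $g$, and hence in $[\underline\psi(g),\overline\psi(g)]$. Finally,
$$\min_F\mu_i(F\cup\mathcal A)\le y_i\le\max_{F'}\mu_i(\mathcal A\cup F').\qquad∎$$

*Proof of Theorem 2.* We claim that at the start of iteration $t$ the good estimates lie in $[x_L-2s_t,\,x_R+2s_t]$ and differ by at most $s_t/2$. This holds for $t=0$.

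Let $z$ be the smallest good estimate. If $z>x_R$, then Lemmas 1 and 3 give
$$y_i\ge\underline\psi(g)\ge\underline\psi(f'(z))>0$$
for every good $i$. After step 3, all good estimates are then at most $x_R+s_t$. If $z\le x_R$, they are at most $x_R+s_t/2$ before step 3 and at most $x_R+3s_t/2=x_R+2s_{t+1}$ after it. The bound at $x_L$ is symmetric.

After step 3 the good estimates differ by at most $5s_t/2$. By Lemma 2, step 4 keeps them within their range and reduces their spread to at most $5s_t/16\le s_{t+1}/2$. This proves the claim.

The error after $t$ iterations is thus at most $(3/4)^t$, and an iteration takes at most $4n$ rounds. The estimates are dyadic rationals with $O(t+1)$ bits, and received values longer than a good agent could send are treated as malformed. Algorithm 2 uses $n^{O(b)}$ paths. The time bounds follow. ∎

### B. A Network Built from Two Set Systems

Set $\delta=\epsilon/16$ and $K=\lceil2/\delta^2\rceil$. A *triple* $(\mathcal F,k,u)$ consists of a family $\mathcal F$ of subsets of a nonempty finite set $\Omega$, and two positive integers $k,u$ written in unary. Let $h(t)$ be the largest number of members of $\mathcal F$ contained in a set of at most $t$ elements. Call the triple *dense* if $h(k)\ge u$, and *sparse* if $h(Kk)<u$.

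We first turn the gap between $k$ and $Kk$ into a gap between almost nothing and almost everything.

**Lemma 4.** *In polynomial time one can construct a set $J^0$ and subsets $J^0_\omega\subseteq J^0$, for $\omega\in\Omega$, with the following property. For $T\subseteq\Omega$, the union $\bigcup_{\omega\in T}J^0_\omega$ has at most $\delta|J^0|$ elements if $|T|\le k$, and at least $(1-\delta)|J^0|$ elements if $|T|>Kk$.*

*Proof.* Choose a prime $p\in[k/\delta,2k/\delta]$, and the least $s\ge1$ with $p^s\ge|\Omega|$. Identify $\Omega$ with a subset of $\mathbb F_p^s$. Let $J^0$ be the set of affine functions $\mathbb F_p^s\to\mathbb F_p$, and let $J^0_\omega$ be those that vanish at $\omega$. Then $|J^0|\le p^2|\Omega|$.

The values of a random affine function are uniform and pairwise independent. Its number of zeros in $T$ therefore has mean $|T|/p$ and variance at most $|T|/p$. If $|T|\le k$, a zero exists with probability at most $k/p\le\delta$. If $|T|>Kk$, Chebyshev's inequality shows that no zero exists with probability at most $p/|T|\le2/(\delta K)\le\delta$. ∎

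Now take two triples $(\mathcal F_\sigma,k_\sigma,u_\sigma)$, $\sigma\in\{+,-\}$, with functions $h_\sigma$. We build an instance in four steps.

*Relays.* Put $b=\max\{1,|\mathcal F_+|,|\mathcal F_-|\}$. Let $R_\sigma$ be a set of $b+u_\sigma$ agents. One of them is assigned to each member of $\mathcal F_\sigma$, and the others are called *full*. Put $r_0=|R_+|+|R_-|=2b+u_++u_-$.

*Outer agents.* Apply Lemma 4 to both triples. Choose a polynomially bounded integer $W\ge r_0^2/\delta$ that is divisible by $|J^0_+|$ and $|J^0_-|$, and for which $\delta W$ is an integer. Let $J_\sigma$ be a set of $W$ agents, made of equally many copies of each element of $J^0_\sigma$. The relay assigned to $e\in\mathcal F_\sigma$ receives edges from all copies of the elements of $\bigcup_{\omega\in e}J^0_{\sigma,\omega}$. A full relay in $R_\sigma$ receives edges from all of $J_\sigma$. For $U\subseteq R_\sigma$, let $J(U)$ be the set of outer agents with an edge into $U$.

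*Parameters.* Let $\Delta=(1-2\delta)W$. Let $q$ be the least even integer that is at least $\max\{r_0,\rho\Delta/(1-\rho)\}$, and let $\gamma=q+\Delta$.

*Core.* Add further agents to $R_+\cup R_-$ to form a set $C$ of $q+2b$ agents. Every member of $C$ has an edge to every other agent of the network. There are no other agents or edges.

Lemma 4 gives two properties.

- **(P1)** If triple $\sigma$ is dense, some $U\subseteq R_\sigma$ has $|U|=u_\sigma$ and $|J(U)|\le\delta W$.
- **(P2)** If $U\subseteq R_\sigma$ and $|U|>h_\sigma(Kk_\sigma)$, then $|J(U)|\ge(1-\delta)W$.

For (P2), either $U$ contains a full relay, or the sets assigned to $U$ cover more than $Kk_\sigma$ elements.

**Lemma 5.** *The construction takes polynomial time and gives an instance in $\mathcal I(\rho,\epsilon)$. A fault set $\mathcal A$ with $|\mathcal A|\le b$ is covered in each of these cases:*

1. *for some $\sigma$, triple $\sigma$ is sparse and $\mathcal A\cap R_\sigma=\emptyset$;*
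2. *$h_+(Kk_+)+h_-(Kk_-)<u_++u_-$.*

*Proof.* We have $n=q+2b+2W$, which is polynomially bounded. Since $b\le\delta W$ and $\delta\le1/8$, we have $n\le3\gamma$. Also $0\le q-\rho\gamma\le r_0+2$ and $\gamma\ge W/2\ge8r_0^2/\epsilon$. These give the three inequalities that define $\mathcal I(\rho,\epsilon)$.

Let $S$ be closed and $i\in S$. Every core agent other than $i$ is an in-neighbor of $i$, so $S$ misses at most $b$ good core agents. There are at least $q+b\ge2b+1$ good core agents. Any two closed sets therefore intersect, which is Assumption 1. Moreover, $|S\cap C|\ge q$. Every agent has $d_i+1\ge|C|$, so $\widetilde\gamma(\mathcal A)\ge q$.

Put $U_\sigma=S\cap R_\sigma$. In case 1, $|U_\sigma|\ge|R_\sigma|-b=u_\sigma>h_\sigma(Kk_\sigma)$. In case 2, $|U_+|+|U_-|\ge r_0-2b=u_++u_-$. In both cases (P2) applies to some $U=U_\sigma$.

At most $b$ agents in $J(U)$ are faulty. Each relay in $U$ has at most $b$ good in-neighbors outside $S$. Hence
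$$|S\cap J(U)|\ge(1-\delta)W-b(r_0+1)\ge(1-2\delta)W=\Delta,$$
where we used $b(r_0+1)\le r_0^2\le\delta W$. Thus $|S|\ge q+\Delta=\gamma$. ∎

### C. One Execution Selects the Dense System

Give cost $f^+$ to the agents of $J_+$ and to half of the core. Give cost $f^-$ to the agents of $J_-$ and to the other half. In the *reference execution*, all agents follow the algorithm with these costs. Fix an *observer* in $C\setminus(R_+\cup R_-)$. For an efficient algorithm, the reference execution can be simulated on one machine in polynomial time.

**Lemma 6.** *Suppose that the algorithm achieves $\beta=(1+\epsilon)/(2\gamma-q)$ on the constructed instance, with $\eta=\epsilon/4$. If triple $+$ is dense and triple $-$ is sparse, the observer's output in the reference execution is negative. If the roles are reversed, it is positive. For a randomized algorithm, these conclusions hold with probability at least $2/3$.*

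*Proof.* By symmetry it suffices to treat the first case. Take $U\subseteq R_+$ from (P1), and put
$$\mathcal A=R_+\setminus U,\qquad Z=J_+\setminus J(U).$$
Then $|\mathcal A|=b$, and $\mathcal A$ is covered by case 1 of Lemma 5. Every out-neighbor of an agent in $Z$ belongs to $\mathcal A$.

Consider a second execution, in which $\mathcal A$ is faulty and the agents of $Z$ have cost $f^-$. All other costs are unchanged. For each $j\in Z$, the adversary runs a copy of $j$ with cost $f^+$, and feeds it the messages sent to $j$. The faulty relays follow the algorithm, but use the messages of the copies in place of those from $Z$.

By induction on the rounds, the copies and the agents outside $Z$ behave exactly as in the reference execution. For a randomized algorithm, their joint distribution is the same. In particular, the observer's output has the same distribution in the two executions.

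In the second execution, the number of good agents with cost $f^+$ is at most
$$|C|/2+|J(U)|\le q/2+2\delta W.$$
So every $(\beta,\gamma)$-admissible vector gives weight at least $\beta$ to at least $\gamma-q/2-2\delta W$ agents with cost $f^-$. Since $\gamma-q/2\ge W/2$, the total weight $w$ on $f^-$ satisfies
$$w\ge\beta\,(\gamma-q/2)(1-4\delta)=\frac{1+\epsilon}{2}\Big(1-\frac\epsilon4\Big)\ge\frac12+\frac\epsilon4 .$$
The minimizer of $wf^-+(1-w)f^+$ is $1-2w\le-\epsilon/2$. Hence $X(\beta,\gamma)\subseteq[-1,-\epsilon/2]$. The observer is good, so its output is at most $-\epsilon/4$. ∎

We thus obtain a polynomial-time *selector*. Given two triples, it simulates the reference execution. It returns triple $+$ if the observer's output is negative, and triple $-$ otherwise. If one triple is dense and the other is sparse, it returns the dense one.

### D. Proof of the Main Result

*Proof of Theorem 3(a).* Apply Fact 1 with $\theta=1/(3K^2)$. Associate with a formula the triple in which $\mathcal F$ is the edge set of the resulting graph and $u=\binom k2$.

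A satisfiable formula gives a dense triple. An unsatisfiable formula gives a sparse one. Indeed, by averaging over $k$-subsets, a set of $t$ vertices with $k\le t\le Kk$ spans at most
$$\theta\binom t2\le2\theta K^2\binom k2<u$$
edges, and smaller sets span fewer than $u$ edges.

Given a formula, fix its variables one at a time. At each step, form the two restrictions of the current formula, apply the selector to their triples, and keep the restriction selected. If both restrictions are satisfiable, either choice preserves satisfiability. If exactly one is, the selector chooses it. So the final assignment satisfies the original formula if and only if that formula is satisfiable. There are at most $3m$ steps, each taking time $2^{m^{3/4}\mathrm{polylog}\,m}$. ∎

Part (b) needs case 2 of Lemma 5. We must therefore also prevent the dense system from being too dense. Put $k=\lceil\nu^{1/3}\rceil$, and fix a constant $r\ge3$ such that
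$$\big(1+K2^{-(r-1)/2}\big)^r\le1+\tfrac1{20}.$$
Such an $r$ exists because the left side tends to $1$. Let $B=\binom kr$.

**Lemma 7.** *Let $\Gamma$ be $\mathcal G(\nu,1/2)$ with a clique planted on a set $P$, where $|P|\in\{0,k\}$. With probability $1-o(1)$, every set of at most $Kk$ vertices contains at most $B/8$ cliques of size $r$ that are not subsets of $P$.*

*Proof.* Fix $P$ and a set $T$ of $Kk$ vertices. Let $Y$ count the cliques in question inside $T$.

At most $\frac{k^r}{r!}\binom rjK^j$ of the $r$-subsets of $T$ have exactly $j\ge1$ vertices outside $P$. Each of them contains $j(r-j)+\binom j2\ge j(r-1)/2$ pairs whose edges are random. Therefore
$$\mathbb EY\le\frac{k^r}{r!}\sum_{j=1}^r\binom rj\big(K2^{-(r-1)/2}\big)^j\le\frac{k^r}{20\,r!}.$$

The variable $Y$ depends on at most $(Kk)^2$ independent edges. Changing one edge changes $Y$ by at most $(Kk)^{r-2}$. The bounded differences inequality [15] gives
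$$\Pr\Big[Y>\frac{k^r}{10\,r!}\Big]\le\exp\Big(-\frac{2\,(k^r/(20\,r!))^2}{(Kk)^{2r-2}}\Big)=e^{-\Omega(k^2)}.$$
There are at most $\nu^{Kk}=e^{O(k\log k)}$ sets $T$, and $k^r/(10\,r!)\le B/8$ for large $k$. A union bound completes the proof. ∎

*Proof of Theorem 3(b).* Associate with a graph on $\nu$ vertices the triple in which $\mathcal F$ is its family of $r$-cliques and $u=\lceil3B/4\rceil$. This triple has polynomial size. By Lemma 7, the following hold with probability $1-o(1)$:

- an unplanted graph gives a sparse triple, with $h(Kk)\le B/8$;
- a planted graph gives a dense triple, with $h(Kk)\le9B/8$.

For one graph of each kind, the two values of $h(Kk)$ then sum to at most $5B/4<2u$. By case 2 of Lemma 5, every fault set is covered. So the algorithm achieves $\beta$ on this instance, and Lemma 6 applies.

Given a graph $\Gamma$, sample an independent $\Gamma'\sim\mathcal G(\nu,1/2)$. Present the two triples to the selector in random order, and accept if it returns the triple of $\Gamma$. If $\Gamma$ is unplanted, symmetry makes the acceptance probability exactly $1/2$. If $\Gamma$ is planted, the acceptance probability is at least $2/3-o(1)$. This contradicts the planted clique hypothesis. ∎

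## VII. Discussion

Table I summarizes the results for $q\le\widetilde\gamma$ and $q<\gamma\le\gamma^*$, under Assumption 1.

**Table I: Achievability of $\beta$.**

| Range | Status |
|---|---|
| $\beta\le\frac1{2\gamma-q}$ | Achievable in polynomial time on every instance |
| $\frac{1+\epsilon}{2\gamma-q}\le\beta\le\frac1{\gamma+1}$ | Achievable in time $n^{O(b)}$; not in polynomial time in the worst case, under the hypotheses of Theorem 3 |
| $\beta>\frac1{\gamma+1}$ | Impossible for deterministic algorithms, under the hypothesis of Theorem 1 |

On a complete graph one may always take $q=\gamma-1$, and the middle range disappears. For $\phi\ge1$ and $\gamma\le n-\phi-b$, the best deterministic weight there is exactly $1/(\gamma+1)$, so the factor $1/2$ of [1] can be removed. As $\gamma$ grows beyond what a single neighborhood can certify, the best polynomial-time value of $\beta\gamma$ falls, conditionally, along the curve $1/(2-q/\gamma)$ back to $1/2$.

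The hard instances have an unbounded number of faults, which is necessary by Theorem 2(b). They also use directed links, and an adversary that reads the messages sent to good agents.

**Open problems:**

- The only superpolynomial step in the proof of Theorem 3(a) is Fact 1. A polynomial-time reduction with the same gap would give part (a) under $\mathrm P\ne\mathrm{NP}$. Can the stronger promise of part (b) also be handled under a worst-case assumption?
- Algorithms that relay messages may reach $\gamma>\gamma^*$ on some networks. What is the polynomial-time threshold for $\beta$ in that range?
- Does the threshold persist when the links are private?
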